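\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\NP}{{\mathcal N}{\mathcal P}}
\newcommand{\Q}{{\mathcal Q}}
\newcommand{\sd}{\mathbin{\triangle}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\poly}{poly}
\numberwithin{equation}{section}
\newcommand{\boproof}{\textbf{Proof.} }
\newcommand{\eoproof}{\hspace*{\fill}$\square$\vspace{5pt}}

\begin{document}
\setlength{\parindent}{0pt}\setlength{\parskip}{2ex}

\title{Learning Bayesian network structures with degree bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Forests are among the simplest Bayesian network structures, and a forest of highest score can be found greedily. Hemmecke, Lindner and Studen\'y used characteristic imsets to show that learning a forest or a spanning tree becomes $\NP$-hard once the degrees are bounded by a constant $k\geq 2$.

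In this paper we determine how hard these problems are as a function of $k$. For every score equivalent and decomposable criterion on $n$ variables, an optimal structure can be found deterministically in time $2^{O(n/k)}$ times a polynomial. Under the Exponential Time Hypothesis, the exponent is optimal up to an absolute constant factor, and polynomial-time solvability begins exactly when $k$ has order $n/\log n$. For scores of bounded precision, a randomized algorithm reduces the exponential factor to $2^{(1+o(1))n/k}$ as $k\to\infty$.
\end{abstract}

\section{Introduction}

A {\em Bayesian network} describes conditional independences among random variables by an acyclic directed graph. To {\em learn} its structure from a database $D$, one usually maximizes a {\em quality criterion} $\Q(G,D)$ over a family of graphs $G$. The complexity of this task depends on the family. Chow and Liu \cite{CL} solved it for trees and the likelihood criterion, whereas Meek \cite{Meek} proved it $\NP$-hard for paths.

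Hemmecke, Lindner and Studen\'y \cite{HLS} studied such questions for all score equivalent and decomposable criteria at once, by representing each structure by a $0$-$1$-vector, its {\em characteristic imset}. Their new hardness result \cite[Theorem 4.2]{HLS} concerns forests and spanning trees of a given graph $K$ in which no degree exceeds $k$. Both learning problems are $\NP$-hard for every constant $k\geq 2$. That theorem does not say how the difficulty depends on $k$, or what happens when $k$ grows with the number $n$ of variables.

The underlying combinatorial task is the degree-bounded spanning tree problem. If the bounds may be exceeded by one, a tree of at least the optimal weight can be found in polynomial time \cite{SL}. If they must be respected, the best general bound known to us is Nederlof's $2^n n^{O(1)}$ for the existence question \cite{Ned}. For $k=2$ there are the $2^n n^{O(1)}$ algorithm of Bellman, Held and Karp \cite{Bel,HK62} and, for small weights, Bj\"orklund's randomized algorithm with base $1.657$ \cite{Bjo}. We know of no earlier exact algorithm whose base tends to $1$ as $k$ grows.

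We sharpen the theorem of \cite{HLS} to matching upper and lower bounds. Both learning problems can be solved deterministically in time $2^{O(n/k)}$ times a polynomial, for arbitrary scores and with $k$ part of the input (Theorem \ref{thm.main}). For scores of bounded precision, the exponential factor becomes $2^{(1+o(1))n/k}$, essentially that of the Bellman--Held--Karp algorithm on only $n/k$ cities (Theorem \ref{thm.base}). A standard padding argument shows that, under the Exponential Time Hypothesis, the order $n/k$ cannot be improved, and that polynomial-time learning begins at degree bounds of order $n/\log n$ (Theorem \ref{thm.lower}). Our constants are large, so the gain over $2^n$ concerns large $k$.

Only $O(n/k)$ nodes of a tree can attain their degree bound. However, guessing these nodes costs $k^{\Theta(n/k)}$, and so does recording their degrees in a dynamic program. We avoid both costs by a structural result. There are prices on the nodes such that every maximum spanning tree for the priced weights agrees with the constrained optimum up to $O(n/k)$ edges. Moreover, one linear program reveals, with few exceptions, which nodes may carry a price.

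\section{Basic concepts}

We use standard facts about polyhedra and matroids, for which we refer to \cite{Sch}. Throughout, $N$ is a set of $n\geq 2$ nodes and $K=(N,E)$ is an undirected graph.

\subsection{Graphical concepts}

We identify a subgraph $G$ of $K$ with its edge set and write $\chi(G)$ for its characteristic vector. By a {\em tree} we mean a spanning tree of $K$. For $x\in\mathbb{R}^E$ and $A\subseteq E$, let $x(A)=\sum_{e\in A}x_e$, and let $\deg_x(v)$ be the sum of $x$ over the edges at $v$. A tree $B$ is {\em $c$-maximal} if it maximizes $c(B)$ among all trees.

The {\em symmetric exchange property} says that for trees $B,B'$ and $e\in B'\setminus B$ there is $f\in B\setminus B'$ such that $B+e-f$ and $B'-e+f$ are trees. It has the following well-known consequence.

\begin{lemma}\label{lem.sens}
Let $B$ be $c$-maximal, and let $c'$ differ from $c$ on one edge $e$ only. If $c'_e>c_e$, then $B$ or a tree $B+e-f$ is $c'$-maximal. If $c'_e<c_e$, then $B$ or a tree $B-e+f$ is $c'$-maximal.
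\end{lemma}

\boproof Let $c'_e>c_e$ and let $B'$ be $c'$-maximal. Unless $e\in B'\setminus B$, the tree $B$ is $c'$-maximal too. Otherwise choose $f$ by symmetric exchange. Both $B$ and $B'-e+f$ avoid $e$, so $c'(B'-e+f)\leq c'(B)$. Hence $c'(B+e-f)\geq c'(B')$. The second case is analogous. \eoproof

We also need two counting bounds. There are at most $2^{2m+q}$ vectors in $\mathbb{Z}^m$ of $\ell_1$-norm at most $q$. Further, for $k\geq 1$,
\begin{equation}\label{eq.count}
\sum_{j\leq s}\binom{m}{j}\leq k^{2s}(1+k^{-2})^m\leq k^{2s}\exp(m/k^2).
\end{equation}

\subsection{Learning Bayesian network structures}\label{ssec.learn}

A criterion is {\em score equivalent} if it gives equal values to Markov equivalent graphs. It is {\em decomposable} if it is a sum of terms, each depending on one node and its parents. Such a criterion is an affine function of the characteristic imset, and the characteristic imset of a forest $G$ is $\chi(G)$ followed by zeros \cite[Corollary 3.5]{HLS}. Hence, for every forest $G$,
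\begin{equation}\label{eq.score}
\Q(G,D)=\Q(\emptyset,D)+w(G),\qquad\text{where } w_e=\Q(\{e\},D)-\Q(\emptyset,D).
\end{equation}
We take the $w_e$ to be rational.

We allow an individual integer bound $b(v)$ at each node, with $2\leq k\leq b(v)\leq n$. A subgraph is {\em feasible} if it has degree at most $b(v)$ at every $v$. We abbreviate
\[
p=n/k .
\]
It suffices to treat trees. To learn a forest, add one node with a vacuous degree bound and join it to all others by edges of weight $0$. A feasible forest extends to a feasible tree of the same weight, since each of its components has a node of degree at most $1$. Conversely, deleting the new node from a feasible tree leaves a feasible forest.

Finally, clear denominators, multiply all weights by $2^{|E|}$, and add $2^{i-1}$ to the weight of the $i$th edge. This only breaks ties. Unless stated otherwise, the weights are thus integers, and different edge sets have different weights. If a feasible tree exists, $T^*$ denotes the unique heaviest one. A node $v$ is {\em saturated} if $\deg_{T^*}(v)=b(v)$.

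\subsection{Polyhedral approach to learning}

Let $P$ be the convex hull of the vectors $\chi(B)$ of all trees. Linear programs over $P$ with additional explicit constraints can be solved in polynomial time, and an optimal vertex can be found. We use two further known results.
\begin{itemize}
\item[(P1)] If a face of $P$ is intersected with constraints $x(A_i)\leq a_i$, where the $A_i$ are pairwise disjoint and the $a_i$ are integers, then all vertices of the intersection are integral. This is a case of Edmonds' matroid intersection theorem \cite[Chapter 41]{Sch}.
\item[(P2)] A point on a face of $P$ of dimension $d$ has at most $2d$ non-integral coordinates \cite{GRSZ}.
\end{itemize}

\section{Node prices}\label{sec.prices}

In this section we assume that $T^*$ exists and show how to locate it up to $O(p)$ edges.

\begin{definition}\rm
A {\em price vector} is a vector $\mu\in\mathbb{R}^N$ with $\mu\geq 0$. The {\em priced weight} of an edge $e=uv$ is $w^\mu_e=w_e-\mu_u-\mu_v$.
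\end{definition}

Prices are Lagrange multipliers for the degree bounds, as introduced by Held and Karp \cite{HK70}. The prices we need, however, do not come from optimizing the Lagrangian bound.

Let $Y=\{v:\deg_{T^*}(v)\geq b(v)-1\}$. Then $|Y|\leq 2n/(k-1)\leq 4p$. We give a {\em colour} to every edge $e\notin T^*$ that does not lie inside $Y$. If $e$ has one end in $Y$, its colour is its other end. If $e$ has no end in $Y$, its colour is $e$ itself.

An {\em exchange} is a pair $(e,f)$ with $e\notin T^*$ and $f\in T^*$, such that $T^*+e-f$ is a tree and neither edge lies inside $Y$. Its colour is that of $e$. A set of exchanges is {\em colourful} if its members have distinct colours.

\begin{lemma}\label{lem.colour}
For every colourful set $R$ of exchanges there is a price vector $\mu$, supported on the saturated nodes, with
\begin{equation}\label{eq.margin}
w^\mu_e\leq w^\mu_f-1/n
\end{equation}
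for all $(e,f)\in R$.
\end{lemma}

\boproof Suppose not. By Farkas' lemma, there is a convex combination $x$ of the vectors $\chi(T^*+e-f)$, $(e,f)\in R$, such that
\[
\langle w,x\rangle>w(T^*)-1/n
\]
and $\deg_x(v)\leq b(v)$ for all saturated $v$. An exchange raises a degree by at most one, so $\deg_x(v)\leq b(v)$ holds for all $v\in Y$.

Call $e$ {\em new} if $(e,f)\in R$ for some $f$. Consider the face of $P$ on which the edges of $T^*$ inside $Y$ have value $1$, and edges that are neither new nor in $T^*$ have value $0$. Impose the degree bounds at the nodes of $Y$. Require also that the new edges with no end in $Y$ have total value at most $1$. The resulting polytope contains $x$. Since all edges inside $Y$ are fixed, the imposed constraints concern pairwise disjoint sets of the remaining edges. By (P1), $x$ is a convex combination of trees in this polytope.

Each of these trees is feasible. Indeed, a node $v\notin Y$ has degree at most $b(v)-2$ in $T^*$. It receives at most one new edge from $Y$, because $R$ is colourful, and at most one other new edge.

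As $x(E\setminus T^*)=1$, the trees different from $T^*$ have total coefficient at least $1/n$. Each of them has weight at most $w(T^*)-1$. Thus $\langle w,x\rangle\leq w(T^*)-1/n$, a contradiction. \eoproof

We now pass from colourful sets to almost all exchanges. The extremal argument used for this is the one behind Lov\'asz's colourful Helly theorem \cite{Bar}; see also \cite{KM}.

\begin{theorem}\label{thm.prices}
There is a price vector $\mu$, supported on the saturated nodes, such that every $w^\mu$-maximal tree $B$ satisfies $|B\setminus T^*|\leq 12p$.
\end{theorem}

\boproof For a colourful set $R$, the price vectors in Lemma \ref{lem.colour} form a non-empty polyhedron. Let $\mu(R)$ be its unique point of least Euclidean norm. Choose $R$ so that this norm is largest, and put $\mu=\mu(R)$.

By the optimality conditions, $\mu$ is a non-negative combination of inner normals of active constraints. By Carath\'eodory's theorem, $|Y|$ of them suffice. Hence $\mu=\mu(R_0)$ for some $R_0\subseteq R$ with $|R_0|\leq|Y|$. Add to $R_0$ any exchange whose colour does not occur in $R_0$. The set remains colourful and its polyhedron can only shrink, but by the choice of $R$ the least norm does not increase. By uniqueness, the point of least norm is still $\mu$. So (\ref{eq.margin}) holds for every exchange whose colour does not occur in $R_0$.

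Call an edge outside $T^*$ {\em exceptional} if it lies inside $Y$ or its colour occurs in $R_0$. Let $S$ be the set of nodes that occur as colours in $R_0$. Apart from $|R_0|-|S|$ individual edges, all exceptional edges lie inside $Y\cup S$. Hence a tree contains at most $|Y|+|R_0|\leq 2|Y|$ of them.

Let $B$ be $w^\mu$-maximal, and let $F$ be the set of edges of $T^*$ inside $Y$. Add a large constant to the weights of the edges of $F$, one at a time. Lemma \ref{lem.sens} gives a tree $B'$ with $|B\setminus B'|\leq|F|\leq|Y|$ that maximizes $w^\mu$ among the trees containing $F$.

Suppose that $e\in B'\setminus T^*$ is not exceptional. Choose $f\in T^*\setminus B'$ by symmetric exchange. Then $f\notin F$, so $(e,f)$ is an exchange and $w^\mu_e<w^\mu_f$. The tree $B'-e+f$ contradicts the maximality of $B'$. Thus every edge of $B\setminus T^*$ is exceptional or lies in $B\setminus B'$, and $|B\setminus T^*|\leq 3|Y|\leq 12p$. \eoproof

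Fix such a vector $\mu$. Every maximizer $y$ of $w^\mu$ over $P$ is a convex combination of $w^\mu$-maximal trees, so
\begin{equation}\label{eq.close}
\|y-\chi(T^*)\|_1\leq 24p .
\end{equation}
The definition of $\mu$ involves the unknown tree $T^*$. To find its support, compute an optimal vertex $x^0$ of the relaxation
\[
\max\{\langle w,x\rangle : x\in P,\ \deg_x(v)\leq b(v)\text{ for all }v\in N\}.
\]
Let $\sigma(v)=b(v)-\deg_{x^0}(v)\geq 0$ be the slack at $v$. By duality, there is a price vector $\lambda$ such that $x^0$ maximizes $w^\lambda$ over $P$ and $\sigma$ vanishes on $\supp\lambda$. The next proof rests on the familiar substitutes property of maximal trees.

\begin{theorem}\label{thm.prox}
The following estimates hold.
\begin{itemize}
\item[(a)] $\sum_{v\in\supp\mu}\sigma(v)\leq 64p$.
\item[(b)] The sum of $|x^0_e-\chi(T^*)_e|$ over the edges with no end in $\supp\lambda\cup\supp\mu$ is at most $152p$.
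\end{itemize}
\end{theorem}

\boproof Put $U^+=\{v:\mu_v>\lambda_v\}$, $U^-=\{v:\mu_v<\lambda_v\}$ and $U=U^+\cup U^-$. Each of the two supports has at most $2p$ nodes, so $|U|\leq 4p$. Let $E^+$, $E^-$ and $E^0$ consist of the edges on which $w^\lambda-w^\mu$ is positive, negative and zero, respectively. An edge not inside $U$ belongs to $E^\pm$ exactly when it has an end in $U^\pm$. For $x\in P$, the edges inside $U$ have total value at most $|U|$. Therefore
\begin{equation}\label{eq.deg}
\Bigl|x(E^\pm)-\sum_{v\in U^\pm}\deg_x(v)\Bigr|\leq 8p .
\end{equation}

Start with a $w^\lambda$-maximal tree $B$. Change the weights to $w^\mu$ one edge at a time, first on $E^+$ and then on $E^-$, and update the tree by Lemma \ref{lem.sens}. In the first phase no edge outside $E^+$ leaves the tree; let $a^+$ such edges enter. In the second phase no edge outside $E^-$ enters the tree; let $a^-$ such edges leave. The final tree $B'$ is $w^\mu$-maximal, and
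\[
|B\cap E^+|-|B'\cap E^+|\geq a^+,\qquad |B'\cap E^-|-|B\cap E^-|\geq a^-,
\]
while $|(B\sd B')\cap E^0|\leq a^++a^-$.

Write $x^0$ as a convex combination of trees $B$, all of which are $w^\lambda$-maximal. Let $y$ be the same combination of the trees $B'$. Then
\[
\alpha^+=x^0(E^+)-y(E^+)\quad\text{and}\quad\alpha^-=y(E^-)-x^0(E^-)
\]
are non-negative, and $\sum_{e\in E^0}|x^0_e-y_e|\leq\alpha^++\alpha^-$.

By (\ref{eq.close}), the degrees of $y$ and $T^*$ differ by at most $48p$ in total. The nodes of $U^+$ are saturated, and $\sigma$ vanishes on $U^-$. Hence (\ref{eq.deg}) gives
\[
0\leq\alpha^+\leq 64p-\sum_{v\in U^+}\sigma(v),\qquad \alpha^-\leq 64p .
\]
Since $\supp\mu\setminus U^+\subseteq\supp\lambda$, this proves (a). The edges in (b) belong to $E^0$, so their sum is at most $\alpha^++\alpha^-+24p\leq 152p$. \eoproof

\begin{corollary}\label{cor.list}
By solving $2^{O(p)}$ linear programs over $P$, one can compute a list of $2^{O(p)}$ edge sets of size at most $2n$, one of which, $B$, satisfies $|B\sd T^*|\leq 48p$.
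\end{corollary}

\boproof At most $4p$ nodes have $\deg_{x^0}(v)>k/2$. Every other node has slack at least $k/2$, so at most $128p/k$ of the others lie in $\supp\mu$. By (\ref{eq.count}), this leaves $2^{O(p)}$ candidates $Z$ for $\supp\mu$, each of size $O(p)$.

For each $Z$, try all $d\in\mathbb{Z}^Z$ with $\sum_{v\in Z}|d_v-b(v)|\leq 48p$. Maximize $\langle w,x\rangle$ over the points $x\in P$ with $\deg_x(v)=d_v$ for $v\in Z$. If there is an optimal solution $x$, put $B=\{e:x_e>1/2\}$ on the list.

By Theorem \ref{thm.prices}, in one trial $Z=\supp\mu$ and $d$ lists the degrees of a $w^\mu$-maximal tree on $Z$. This tree is then a solution of the constraints, and the objectives $w$ and $w^\mu$ differ by a constant on all solutions. So $x$ maximizes $w^\mu$ over $P$, and (\ref{eq.close}) yields $|B\sd T^*|\leq 2\|x-\chi(T^*)\|_1\leq 48p$. \eoproof

\section{Learning forests and spanning trees with degree bounds}

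\subsubsection*{Our assumptions}

We work in the model of \cite{HLS}. The input consists of $K$, the degree bounds and an evaluation oracle for a score equivalent and decomposable criterion. By (\ref{eq.score}), $|E|+1$ oracle calls determine the weights. We write $\poly$ for a polynomial in $n$ and in the encoding length of these answers. Neither this polynomial nor any constant hidden in $O(\cdot)$ depends on $k$.

Our algorithms only return feasible trees, and report that there is none if they find none. In their analysis we may thus assume that $T^*$ exists.

\subsection{Learning near a given edge set}

The following dynamic program applies the rank-based method of Bodlaender, Cygan, Kratsch and Nederlof \cite{BCKN}; see also \cite{FLPS}.

\begin{lemma}\label{lem.dp}
Let a subgraph $H$ of $K$, sets $Z\subseteq N$ and $B\subseteq E$, and an integer $q\geq 0$ be given, such that $H-Z$ is a forest. Suppose that $T^*\subseteq H$ and $|B\sd T^*|\leq q$. Then $T^*$ can be found in time $2^{O(|Z|+q)}\poly$.
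\end{lemma}

\boproof We first order the edges of $H$. In each component of $H-Z$, remove a node that leaves pieces of at most half the size, and continue recursively in the pieces. This arranges $N\setminus Z$ in a rooted forest with at most $1+\log_2 n$ levels, in which the ends of each edge of $H-Z$ are ancestor and descendant. Assign each edge not inside $Z$ to its deepest end outside $Z$. List the edges inside $Z$ first, and then the others in depth-first order of their assigned nodes.

Let $E_i$ consist of the first $i$ edges. Let $I_i$ be the set of nodes all of whose edges in $H$ lie in $E_i$. Let $\partial_i$ be the set of nodes meeting both $E_i$ and $H\setminus E_i$. The edges at a node outside $Z$ are assigned to it or to its descendants. Hence $\partial_i\setminus Z$ lies on one path from a root, and $|\partial_i|\leq|Z|+1+\log_2 n$.

A {\em partial solution} at step $i$ is a feasible set $A\subseteq E_i$ with $|A\sd(B\cap E_i)|\leq q$. Its {\em signature} consists of this distance, of $|A|$, and of the degrees of $A$ on $\partial_i$. These degrees differ from those of $B\cap E_i$ by at most $2q$ in total. So there are $2^{O(|Z|+q)}n^{O(1)}$ signatures.

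Let $M$ be the node-edge incidence matrix over the field with two elements, without the row of one node $\rho$. A set of $n-1$ edges is a tree exactly when its columns have determinant $1$. For $U\subseteq\partial_i\setminus\{\rho\}$, let $\varphi_U(A)$ be the minor of $M$ with rows $(I_i\cup U)\setminus\{\rho\}$ and columns $A$, taken as $0$ if the sizes differ. Fix $A'\subseteq H\setminus E_i$. By Laplace expansion, for sets $A$ of size $n-1-|A'|$, the determinant of the columns $A\cup A'$ is a linear function of the vector $\varphi(A)$.

The algorithm starts with the empty set. At step $i$ it takes each stored set with and without the $i$th edge, and discards the sets that are not partial solutions. Within each signature it scans the sets by decreasing weight. It keeps $A$ only if $\varphi(A)$ is not spanned by the vectors of the sets already kept. At most $2^{|\partial_i|}$ sets per signature remain, which gives the running time.

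By induction on $i$, the set $A=T^*\cap E_i$ is always kept. Otherwise $\varphi(A)$ is a sum of vectors $\varphi(A_j)$ of heavier partial solutions with the same signature. By linearity, some $A_j\cup(T^*\setminus E_i)$ is a tree. It is feasible, because $A_j$ is feasible and has the same degrees as $A$ on $\partial_i$. It is heavier than $T^*$, which is impossible. So $T^*$ is the heaviest tree stored at the end. \eoproof

\subsection{Learning with arbitrary scores}

\begin{theorem}\label{thm.main}
Let a graph $K$ on $n$ nodes, degree bounds $b(v)\geq k\geq 2$, and an evaluation oracle for a score equivalent and decomposable criterion be given. Then
\begin{itemize}
\item[(a)] a forest of maximum score among those respecting the bounds, and
\item[(b)] a spanning tree of maximum score among those respecting the bounds, if there is one,
\end{itemize}
can be found in $K$ deterministically in time $2^{O(n/k)}\poly$.
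\end{theorem}

\boproof By Section \ref{ssec.learn}, it suffices to prove (b). For each set $B$ from Corollary \ref{cor.list} and each $S\subseteq N$ with $|S|\leq 192p/k$, put
\[
Z=S\cup\{v:\deg_B(v)>k/2\}.
\]
Then $|Z|=O(p)$, and by (\ref{eq.count}) there are $2^{O(p)}$ trials. Let $\Phi$ be the union of the maximum-weight spanning trees of the components of $K-Z$. Let $H$ consist of $\Phi$ and all edges of $K$ meeting $Z$. Run the algorithm of Lemma \ref{lem.dp} with $q=\lfloor 48p\rfloor$. Return the heaviest feasible tree found in any trial.

Take $B$ with $|B\sd T^*|\leq 48p$. A saturated node with $\deg_B(v)\leq k/2$ meets at least $k/2$ edges of $T^*\setminus B$, so there are at most $192p/k$ such nodes. Thus, in some trial with this $B$, the set $Z$ contains all saturated nodes.

It remains to show that $T^*\subseteq H$ in this trial. Suppose that $f\in T^*\setminus\Phi$ has no end in $Z$. The path in $\Phi$ between its ends contains an edge $e$ joining the two components of $T^*-f$. By the choice of $\Phi$ we have $w_e>w_f$. Neither end of $e$ is saturated, so $T^*+e-f$ is a heavier feasible tree, a contradiction. \eoproof

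\subsection{Learning with scores of bounded precision}

When the scores have few digits, we can bring the constant in the exponent close to $1$. We use the randomized determinant method for matroid intersection \cite{CGM} together with inclusion-exclusion, in the spirit of \cite{Bjo,EKW}. The new step replaces almost all degree bounds by $o(p)$ counting constraints.

\begin{theorem}\label{thm.base}
Suppose that the weights in (\ref{eq.score}) are integers of absolute value at most $W$, where $W\geq 1$. Then both problems of Theorem \ref{thm.main} can be solved, with probability at least $2/3$, in time
\[
2^{(1+O(k^{-1/3}\log k))\,n/k}\,(nW)^{O(1)} .
\]
\end{theorem}

\boproof By Theorem \ref{thm.main} we may assume $k\geq 1000$. We define $T^*$, $x^0$, $\lambda$ and $\mu$ from the tie-broken weights, as before. Put $r=\lceil k^{2/3}\rceil$, and root all trees at a fixed node $\rho$. Let
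\[
Z_0=\{\rho\}\cup\{v:\deg_{x^0}(v)>k-r\},\qquad F_0=\{e:x^0_e=1\}.
\]
Then $F_0$ is a forest and $\supp\lambda\subseteq Z_0$. The numbers $\deg_{x^0}(v)-1$ are non-negative and sum to $n-2$, so $|Z_0|\leq 1+n/(k-r-1)$.

{\em Step 1: only $O(n/r)$ edges of $T^*\setminus F_0$ have no end in $Z_0$.} For $v\notin Z_0$ we have $\sigma(v)\geq b(v)-k+r\geq b(v)r/k$. By Theorem \ref{thm.prox}(a), at most $64n/r$ edges of $T^*$ meet $\supp\mu\setminus Z_0$. Among the remaining edges in question, at most $152p$ have $x^0_e=0$, by Theorem \ref{thm.prox}(b). The others are non-integral in $x^0$. At most $2p$ degree bounds are tight at the vertex $x^0$, so it lies on a face of $P$ of dimension at most $2p$. By (P2) it has at most $4p$ non-integral coordinates.

{\em Step 2: grouping the nodes.} For $S\subseteq N\setminus Z_0$, put $Z=Z_0\cup S$, and let $F=F_0-Z$, a forest on $N\setminus Z$. Let $\Gamma$ be a union of components of $F$. Its {\em load} in a tree $T$ is the number of edges of $T\setminus F$ leading from a parent in $\Gamma$ to a child. If the load is at most $r-1$, then every $v\in\Gamma$ satisfies
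\begin{equation}\label{eq.safe}
\deg_T(v)\leq 1+\deg_F(v)+(r-1)\leq k .
\end{equation}
Each node of $\Gamma$ has exactly one parent. So the load equals $\sum_{e\in T}\gamma_\Gamma(e)-|\Gamma|$, where $\gamma_\Gamma(e)=1$ for an edge of $F$ inside $\Gamma$, and $\gamma_\Gamma(e)=|e\cap\Gamma|$ otherwise.

We claim that, for some $S$ of size $O(n/r^2)$, every list of the components of $F$ can be cut into $g=1+O(n/r^2)$ consecutive groups $\Gamma_1,\dots,\Gamma_g$, each of load at most $r-1$ in $T^*$.

Charge each $v\notin Z_0$ for those of its children $u$ in $T^*$ that satisfy $u\in Z_0$ or $uv\notin F_0$. By Step 1, the total charge is $O(n/r)$. Root the components of $F_0-Z_0$ arbitrarily. Repeatedly select a deepest node whose remaining subtree has charge above $r/4$, and remove that subtree. This selects $O(n/r^2)$ nodes. Let $S$ be their closure under lowest common ancestors, which is at most twice as large.

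Every component of $F$ now has charge at most $r/4$, and it is joined by $F_0$ to at most two nodes of $S$. Apart from its charge, only children among these two nodes contribute to its load in $T^*$. That load is therefore at most $r/4+2\leq(r-1)/2$, and all loads together are at most $O(n/r)+|S|$. Cut the list greedily into groups of load at most $r-1$. Every group but the last has load above $(r-1)/2$, which proves the claim.

We try all sets $S$ and all cutting positions within these size bounds. By (\ref{eq.count}), there are $k^{O(n/r^2)}n^{O(1)}$ trials. In each we seek a heaviest tree that respects the degree bounds on $Z$ and gives every group load at most $r-1$. By (\ref{eq.safe}) all such trees are feasible, and in some trial $T^*$ is one of them.

{\em Step 3: solving one trial.} From now on use the original weights, increased by $W$. An {\em item} is an edge in which at most one end is {\em tagged}. A tagged end must lie in $Z\setminus\{\rho\}$, and at most one untagged end may lie in $Z$. That untagged end is the {\em class} of the item; if there is none, the class is $*$. The class $z\in Z\setminus\{\rho\}$ has capacity $b(z)-1$, the class $\rho$ has capacity $b(\rho)$, and the class $*$ has capacity $n$.

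Call a set of $n-1$ items {\em valid} if its edges form a tree, no class exceeds its capacity, and each node of $Z\setminus\{\rho\}$ is tagged exactly once. Such a tree respects the degree bounds on $Z$. Conversely, a tree respecting these bounds gives a valid set: tag each node of $Z\setminus\{\rho\}$ on the edge to its parent.

Work over a prime field of size between $4n$ and $8n$. For each class $c$, take a matrix $V_c$ of indeterminates with $n-1$ rows and as many columns as its capacity. For an item $a$ of class $c$, put $v_a=V_c\,\xi_a$, where $\xi_a$ is a vector of further indeterminates. If $e$ is the edge of $a$, let $u_a$ be the column of $e$ in an oriented incidence matrix of $K$ without row $\rho$. With new variables $t,s,y_1,\dots,y_g$, put
\[
m_a=t^{w_e}s^{\tau(a)}\prod_{j=1}^g y_j^{\gamma_{\Gamma_j}(e)},
\]
where $\tau(a)\in\{0,1\}$ is the number of tags of $a$. For $X\subseteq Z\setminus\{\rho\}$, let $M_X=\sum_a m_a u_av_a^{\top}$, summed over the items with no tag in $X$. Let $\Psi$ be the coefficient of $s^{|Z|-1}$ in $\sum_X(-1)^{|X|}\det M_X$.

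By the Cauchy--Binet formula, $\det M_X$ is the sum of the terms
\[
\det(u_a)_{a\in A}\cdot\det(v_a)_{a\in A}\cdot\prod_{a\in A}m_a
\]
over all sets $A$ of $n-1$ items with no tag in $X$. The first factor is non-zero exactly for trees. The second is a non-zero polynomial exactly when the capacities are respected. The alternating sum retains the sets that tag every node of $Z\setminus\{\rho\}$, and the power of $s$ forces each tag to occur once. Thus $\Psi$ is the sum of the terms of the valid sets. These terms cannot cancel, since the term of $A$ is homogeneous of degree one in $\xi_a$ for $a\in A$ and involves no other $\xi_a$.

Consequently, the monomials in $t,y_1,\dots,y_g$ that occur in $\Psi$ record exactly the weights and loads of the trees respecting the bounds on $Z$. Their coefficients have degree less than $2n$ in the entries of the $V_c$ and $\xi_a$. Substitute random field elements for these entries. A zero coefficient stays zero. By the Schwartz--Zippel lemma, a given non-zero coefficient stays non-zero with probability at least $1/2$.

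Over all trials, pick a surviving monomial of largest weight with all loads at most $r-1$. Keeping that trial fixed, delete the edges one by one whenever the monomial survives the deletion; this leaves a tree. Repeating every evaluation $O(\log n)$ times makes the total error probability less than $1/3$.

{\em Step 4: running time.} Each $\det M_X$ has degree at most $2nW$ in $t$, at most $n$ in $s$, and total degree at most $2n$ in the $y_j$. Truncating at these degrees, a division-free determinant algorithm \cite{Ber} computes it in time polynomial in $nW\binom{2n+g}{g}$. By (\ref{eq.count}), this is $k^{O(n/r^2)}(nW)^{O(1)}$. One evaluation of $\Psi$ needs $2^{|Z|-1}$ determinants, and
\[
|Z|-1\leq\frac{n}{k-r-1}+O(n/r^2)=(1+O(k^{-1/3}))\,p .
\]
Since $n/r^2\leq k^{-1/3}p$, the stated bound follows. \eoproof

{\bf Remark.} For arbitrary scores, round the weights to the nearest multiples of $\varepsilon/n$. Theorem \ref{thm.base} then gives a structure whose score is within $\varepsilon$ of the optimum, with $W\leq 1+n\max_e|w_e|/\varepsilon$.

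\subsection{Lower bounds}

The {\em Exponential Time Hypothesis} (ETH) states that, for some $\delta>0$, 3-SAT with $m$ variables cannot be solved in time $O(2^{\delta m})$. It implies that, for some $c>0$, the following problem cannot be solved in time $2^{cm}m^{O(1)}$; see \cite{IPZ} and \cite[Chapter 14]{Cyg}.

\textsc{Hamiltonian path with given start}\\
Instance: A graph $H$ on $m$ nodes and a node $v_0$\\
Question: ``Does $H$ have a Hamiltonian path starting at $v_0$?''

The reduction below is the usual addition of pendant nodes.

\begin{theorem}\label{thm.lower}
Assume ETH, and let all degree bounds equal $k$. The following holds for both problems of Theorem \ref{thm.main}.
\begin{itemize}
\item[(a)] For no fixed $k\geq 2$ is there a deterministic algorithm with running time $2^{cn/k}\poly$.
\item[(b)] Let $k=k(n)\geq 2$ be computable in time polynomial in $n$. The problem is solvable in polynomial time if $k=\Omega(n/\log n)$, and it is not if $k=o(n/\log n)$.
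\end{itemize}
\end{theorem}

\boproof Given $H$, $v_0$ and $n\geq km$, attach $k-2$ pendant nodes to every node of $H$. Attach also a path on $n-(k-1)m\geq 1$ new nodes, by one of its ends, to $v_0$. All new edges of the resulting graph $K$ are bridges. So $K$ has a feasible tree exactly when $H$ has a Hamiltonian path starting at $v_0$. Take the number of edges as the criterion; it is score equivalent and decomposable. Then an optimal feasible forest also answers the question.

For (a), choose $n=km$. The first half of (b) follows from Theorem \ref{thm.main}. For the second half, choose the least $n$ with $n\geq k(n)\,m$. Then $(n-1)/k(n-1)<m$, and hence $\log n=o(m)$. A polynomial-time learning algorithm would solve the Hamiltonian path problem in time $2^{o(m)}$. \eoproof

The same reduction shows that the base $2$ in Theorem \ref{thm.base} cannot be lowered to $1.65$ without improving on Bj\"orklund's bound for Hamiltonicity \cite{Bjo}.

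\section{Conclusions}

Under ETH, learning forests and spanning trees with degree bound $k$ has complexity $2^{\Theta(n/k)}$, up to polynomial factors. The algorithm uses no property of the criterion beyond those assumed in \cite{HLS}. Characteristic imsets make the score linear, and suitable node prices then bring the unconstrained optimum within $O(n/k)$ edges of the constrained one.

Two questions remain open. We do not know whether the bound $2^{(1+o(1))n/k}$ can be reached deterministically for scores of unbounded precision. We also do not know whether, for bounded precision, its base can be made smaller than $2$, as it can for Hamiltonian paths.

\end{document}
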